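# How many variables does subtour elimination need? A trade-off for spanning trees and tree-valid ATSP formulations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Asymmetric traveling salesman problem; Spanning tree polytope; Miller–Tucker–Zemlin constraints; Extended formulations; Subtour elimination constraints

## Abstract

The Miller–Tucker–Zemlin (MTZ) constraints use one additional variable per node and give weak relaxations. Multicommodity flows imply all Dantzig–Fulkerson–Johnson (DFJ) constraints, but use on the order of $n^3$ variables. We ask whether more inequalities can compensate for fewer variables. We prove that every linear extended formulation of the spanning tree or arborescence polytope of the complete graph with $m$ inequalities has $\Omega(n^3/\log^C(mn))$ variables, for an absolute constant $C$. Thus $n^{3-\epsilon}$ variables force $2^{n^{\Omega(\epsilon)}}$ inequalities. The same bound holds for formulations of the asymmetric traveling salesman problem that imply all DFJ constraints, provided that their subtour elimination constraints remain valid when the out-degree equations are dropped, as the MTZ and Desrochers–Laporte constraints do. Conversely, $O(n^3/\log m)$ variables suffice when $n^4\le m\le 2^n$. Without the proviso, we settle the case of position variables: every DFJ constraint on between $4$ and $n-4$ nodes remains a facet when these variables are added.

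## 1. Introduction

Let $V=\{1,\dots,n\}$ be the node set of a complete loop-free directed graph with arc costs $c_{ij}$. Node 1 is the depot and the other nodes are customers. The asymmetric traveling salesman problem (ATSP) is commonly modeled as follows:

$$\text{minimize}\quad \sum_{i\ne j}c_{ij}x_{ij} \tag{1.1}$$

$$\text{subject to}\quad \sum_{i\neq j}x_{ij}=1\quad \forall j\in V, \tag{1.2}$$

$$\sum_{j\ne i}x_{ij}=1\quad \forall i\in V, \tag{1.3}$$

$$\text{every circuit of selected arcs contains node 1}, \tag{1.4}$$

$$x_{ij}\in\{0,1\}\quad\forall i\ne j. \tag{1.5}$$

Linear constraints that take the place of (1.4) are called Subtour Elimination Constraints (SECs). They may involve additional continuous variables $u$. The linear programming (LP) relaxation replaces (1.5) by $x\ge0$.

Write $x(S)$ for the sum of $x$ over the arcs with both ends in $S$. The usual benchmark for a relaxation is set by the CLIQUE constraints of Dantzig, Fulkerson, and Johnson (1954):

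$$x(S)\le |S|-1\qquad\forall\, \emptyset\ne S\subseteq\{2,\dots,n\}. \tag{1.6}$$

### 1.1. Earlier formulations and lower bounds

Miller, Tucker, and Zemlin (1960) use a variable $u_i$ for the position of customer $i$. Desrochers and Laporte (1991) strengthened their constraints to

$$u_i-u_j+(n-1)x_{ij}+(n-3)x_{ji}\le n-2\qquad\forall i\ne j\in\{2,\dots,n\}.$$

We call these systems MTZ and DL. Neither implies (1.6), and the single-commodity flow model of Gavish and Graves (1978) does not either; see Padberg and Sung (1991) for comparisons and Angulo and Morán (2024) for parametric versions. Multicommodity flows do imply (1.6), using $\Theta(n^3)$ variables and inequalities (Claus, 1984; Wong, 1980). Martin (1991) gave a formulation of the same size for the spanning tree polytope.

Bektaş and Gouveia (2014) searched for generalizations of DL that imply (1.6) while keeping only the position variables. They found them for three-node sets, identified an obstruction for four-node sets, and conjectured that it persists for larger sets.

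Most known lower bounds count inequalities, following Yannakakis (1991). For the spanning tree polytope, rectangle coverings cannot prove more than $O(n^2\log n)$ (Khoshkhah & Theis, 2018). Pokutta (2026) obtained a cubic bound for symmetric formulations. The work closest to ours is that of Pelleriti and Pokutta (2026), who show that every formulation has $\Omega(n^3/\log^7n)$ inequalities.

These results do not say how many variables are needed once, for example, $n^4$ inequalities are allowed. Eliminating $d$ variables from $m$ inequalities produces at most $m^{d+1}$ facets, which gives $d+1=\Omega(n/\log m)$. This is too weak to exclude even one variable per node.

### 1.2. Motivation

Bektaş and Gouveia (2014) were prepared to accept very many inequalities in return for few variables. Their obstruction depends on the variables being positions, so a better choice of variables might avoid it. We therefore study the following question:

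*If the additional variables may have any meaning, and very many inequalities are allowed, how few variables suffice to imply all CLIQUE constraints?*

For trees, the answer is that almost nothing can be saved over multicommodity flows unless the number of inequalities is exponential in a power of $n$. Below, $c_0$ and $C$ are positive absolute constants, $n\ge4$ and $m\ge1$. The number of equations and the size of the coefficients are unrestricted.

**Theorem 1.** *Suppose that the solution set of a linear system with $d$ variables and $m$ inequalities maps affinely onto the spanning tree polytope, or onto the rooted arborescence polytope, of the complete graph on $n$ nodes. Then*

$$d\ \ge\ c_0\,\frac{n^3}{\log^C(mn)}.$$

For the ATSP, consider the solutions of (1.2), (1.4) and (1.5). Each is a spanning arborescence rooted at the depot, together with one arc entering the depot. We call a system of SECs *tree-valid* if every such $x$ satisfies it for some $u$.

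MTZ and DL are tree-valid, as is seen by letting $u_i$ be the depth of $i$ minus one. So are the single-commodity and multicommodity constraints that send flow from the depot to the customers.

**Theorem 2.** *Replace (1.4) by a tree-valid linear system with $d$ additional variables and $m$ inequalities. If the LP relaxation, including both (1.2) and (1.3), implies all constraints (1.6), then*

$$d+n^2\ \ge\ c_0\,\frac{n^3}{\log^C(mn)}.$$

Some remarks on these statements follow.

- For fixed $0<\epsilon\le1$, a system as in either theorem with $d=O(n^{3-\epsilon})$ has $2^{n^{\Omega(\epsilon)}}$ inequalities. This covers any fixed number of variables per node or per pair of nodes.
- Both bounds are tight up to the power of the logarithm (Proposition 2).
- A formulation with $m$ inequalities can be rewritten with at most $m$ variables. Hence Theorem 1 also yields a nearly cubic bound on inequalities. For that purpose the bound of Pelleriti and Pokutta (2026) is sharper, since our $C$ is large and we do not optimize it.
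- We do not prove Theorem 2 without tree-validity. The three-node inequalities of Bektaş and Gouveia (2014), whose derivation uses (1.3), are covered instead by Proposition 1.

Section 2 treats position variables and gives the upper bound. Section 3 reduces both theorems to a statement about factorizations, which is proved in Section 4. Section 5 concludes.

## 2. Position variables and aggregated flows

### 2.1. CLIQUE inequalities in the space of position variables

Let $\mathcal Q_n$ be the convex hull of the vectors $(x,u)$ in which $x$ is a tour and $u_i$ is the position of customer $i$. We use the fact that, for $n\ge5$ and $2\le|S|\le n-2$, the constraints (1.6) define distinct facets of the ATSP polytope (Grötschel & Padberg, 1985).

**Proposition 1.** *For $4\le|S|\le n-4$, constraint (1.6) defines a facet of $\mathcal Q_n$. Consequently, any linear system in $(x,u)$ that is valid for $\mathcal Q_n$ and implies (1.6) has at least $2^{n-1}-O(n^3)$ inequalities.*

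**Proof.** The face consists of the tours that visit $S$ consecutively. Suppose that $\sum_i w_iu_i$ equals an affine function of $x$ on this face. We show that $w$ is constant.

Order $r\ge4$ items uniformly at random, conditional on a given item $a$ being second, or conditional on its being third. In both cases $a$ is interior, the other items are symmetric, and $r-3$ adjacent pairs avoid $a$. The two distributions therefore give the same probability to each first item, last item and ordered adjacent pair.

Apply this to the nodes of $S$, keeping the rest of a tour fixed. The two averages of $x$ agree, so the two averages of $\sum_i w_iu_i$ agree. Thus $w_a$ equals the mean of $w$ on $S\setminus\{a\}$, and $w$ is constant on $S$.

Next take as items the customers outside $S$, together with $S$ in a fixed internal order. Exchanging a customer $a\notin S$ with the following item $X$ changes $\sum_i w_iu_i$ by $|X|w_a-\sum_{i\in X}w_i$. The average of this change is zero, so $w_a$ equals the mean of $w$ over all customers. Hence $w$ is constant.

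Adding $u$ therefore raises the dimension of the face by $n-2$. It raises that of the polytope by at most $n-2$, since $\sum_i u_i$ is constant. The face is proper, so it is a facet.

Finally, any nonnegative combination of valid inequalities that yields a facet must use an inequality defining that facet. □

This confirms the conjecture of Bektaş and Gouveia (2014) for $4\le|S|\le n-4$, even when the inequalities may involve nodes outside $S$.

### 2.2. Saving a logarithmic factor

**Proposition 2.** *For every integer $1\le p\le n$, there is a tree-valid system with $O(n^3/p)$ variables and at most $n^34^p$ inequalities that, together with (1.2), implies (1.6).*

**Proof.** Partition $V$ into $\lceil n/p\rceil$ blocks of size at most $p$. Introduce a free variable $u^t_{v,B}$ for each customer $t$, node $v$ and block $B$. For each customer $v$, require $\sum_Bu^t_{v,B}$ to be 1 if $v=t$ and 0 otherwise.

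For each $t$, each unordered pair of blocks $B,B'$ and each $Z\subseteq B\cup B'$, require

$$\sum_{v\in Z\cap B}u^t_{v,B'}+\sum_{v\in Z\cap B'}u^t_{v,B}\ \le\sum_{\substack{(i,j)\text{ between }B\text{ and }B'\\ i\notin Z,\ j\in Z}}x_{ij}.$$

We allow $B=B'$, in which case only one of the sums on the left is taken.

Given an arborescence, let $u^t_{v,B}$ be the net flow from $B$ into $v$ along the path from 1 to $t$. This satisfies all the constraints.

Conversely, take $t\in S$ and add the inequalities with $Z=S\cap(B\cup B')$ over all pairs of blocks. The result says that the arcs entering $S$ have total value at least 1. By (1.2), this is (1.6). □

By Edmonds' (1967) description, the construction also gives formulations of the arborescence polytope, and hence of the spanning tree polytope. In both theorems, $O(n^3/\log m)$ variables therefore suffice when $n^4\le m\le2^n$.

## 3. Projection results

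For a spanning tree $T$ of the complete undirected graph and a nonempty node set $S$, let

$$\operatorname{sl}(S,T)=|S|-1-|E(T[S])|.$$

This *slack* is the number of components of $T[S]$ minus one. A *factorization with $m$ terms* is an identity

$$\operatorname{sl}(S,T)=\sum_{r=1}^m\lambda_r(S)f_r(T)\qquad\forall S,T, \tag{3.1}$$

with all $\lambda_r,f_r\ge0$. Its *dimension* is the dimension of the linear span of $f_1,\dots,f_m$.

**Proposition 3.** *For $n\ge3$, every factorization with $m$ terms has dimension $D=\Omega(n^3/\log^C(mn))$, for an absolute constant $C$.*

We deduce the theorems by the argument of Yannakakis (1991), keeping track of dimension.

**Proof of Theorem 1.** Forgetting directions maps the arborescence polytope onto the spanning tree polytope, so it suffices to treat the latter. Choose a feasible preimage of each tree $T$, and let $f_r(T)$ be the slack of the $r$th inequality there. Add the constant function 1. Farkas' lemma gives a factorization with $m+1$ terms and dimension at most $d+1$. Now apply Proposition 3. □

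**Proof of Theorem 2.** Let $\mathcal X$ be the set of solutions of (1.2), (1.4) and (1.5). Choose a feasible $u$ for each $x\in\mathcal X$. Let the functions $f_r$ on $\mathcal X$ be the slacks of the $m$ inequalities, the coordinates $x_{ij}$ and the constant 1. By Farkas' lemma, each $S$ has multipliers $\lambda_r(S)\ge0$ and $\kappa_i\in\mathbb R$ such that

$$|S|-1-x(S)-\sum_i\kappa_i\Big(\sum_{j\ne i}x_{ij}-1\Big)=\sum_r\lambda_r(S)f_r(x)\ge0\qquad\forall x\in\mathcal X. \tag{3.2}$$

Given customers $v\ne v'$, take a tour that visits $S$ consecutively and visits $v$ last. Replace its arc $(v,1)$ by $(v',1)$. The resulting vector lies in $\mathcal X$, and (3.2) gives $\kappa_v\ge\kappa_{v'}$. Thus $\kappa$ is constant on the customers.

Now take any spanning tree on the customers, orient it away from node 2, and add the arcs $(1,2)$ and $(2,1)$. This vector lies in $\mathcal X$. The depot has out-degree 1 and the out-degrees of the customers sum to $n-1$, so the sum involving $\kappa$ vanishes.

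Hence (3.2) gives a factorization on $n-1$ nodes with at most $m+n^2$ terms and dimension at most $d+n^2$. Apply Proposition 3. □

## 4. The dimension of a factorization

This section proves Proposition 3. A single commodity with sink $t$ implies (1.6) for every set containing $t$. The difficult sets must therefore be chosen to avoid the nodes that a formulation uses as sinks.

We define a substitute for sinks in an arbitrary factorization, and show that each costs nearly $n^2$ dimensions. A fixed point argument removes them. We then construct sets with $\ell$ components for which the factorization counts almost one unit of slack per component. This is impossible, since their slack is $\ell-1$.

Several ingredients have earlier sources. Trees with few hubs and many leaves appear as the double brooms in the first version of Pelleriti and Pokutta (2026). Comparing rectangles at different slack values goes back to Razborov (1992) and Rothvoß (2017). The splitting in Section 4.4 adapts the blockwise-dense decompositions of Göös, Lovett, Meka, Watson, and Zuckerman (2016) and Kothari, Meka, and Raghavendra (2017).

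We also use hypercontractivity in the following form (O'Donnell, 2014, Chapter 10). Let $f$ be a real function on a finite product of uniform probability spaces of sizes $n_1,n_2,\dots$. Write $f=\sum_If_I$, where $f_I$ depends only on the coordinates in $I$ and has mean zero in each of them. For $h>2$, put $\omega_I=\prod_{i\in I}(hn_i)$. Then

$$\|f\|_h^2\le\sum_I\omega_I\|f_I\|_2^2, \tag{H1}$$

$$\sum_I\omega_I^{-1}\|f_I\|_2^2\le\|f\|_{h/(h-1)}^2\le\|f\|_\infty^{2/h}\,\|f\|_1^{2-2/h}. \tag{H2}$$

### 4.1. Parameters and a family of trees

Fix a factorization with $m$ terms and dimension $D$. Set

$$h=\lceil20\log_2(mn)\rceil,\quad \ell=h^2,\quad s=h^{11},\quad q=s\ell,\quad\Lambda=h^{153},$$

$$\varepsilon=\frac1{12\ell},\qquad\zeta=ne^{-h},\qquad\theta=\frac1{q^2\Lambda^2\ell h^2}.$$

We may assume that $n$ is large and exceeds a sufficiently large fixed power of $h$. Otherwise the proposition follows from $D\ge1$ by adjusting the constants.

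Call a quantity *negligible* if it is at most $h^{O(1)}(D+n^2)/n^3$, and denote such quantities by $\mathrm{negl}$. All implied constants are absolute. It suffices to prove that $1/2\le\mathrm{negl}$.

Discard the zero functions and scale each $f_r$ to have maximum 1. By Carathéodory's theorem, we may assume that at most $D$ coefficients $\lambda_r(S)$ are nonzero for each $S$. Each is at most $n$.

Let $\mathcal F$ be the indexed family of functions $2^vf_r$, where $v$ is an integer and $2^{-h}\le2^v\le n$. It has at most $2hm$ members, all with values in $[0,n]$. Truncating the binary expansions of the coefficients gives subfamilies $\mathcal F(S)\subseteq\mathcal F$ with

$$|\mathcal F(S)|\le2hD,\qquad0\le\operatorname{sl}(S,T)-\sum_{f\in\mathcal F(S)}f(T)\le D2^{-h}. \tag{4.1}$$

Choose $2\ell+1$ disjoint *classes* of nodes, each made up of $N=\lfloor n/((2\ell+1)q)\rfloor$ *groups* of $q$ nodes. A class has $n_0=Nq\ge n/(3\ell)$ nodes. Let $\mathcal G$ be the set of groups. Label the nodes of group $g$ as $(g,j,b)$, with $(j,b)\in\Omega=\mathbb Z_s\times\mathbb Z_\ell$. A pair $t=(g,j)$ is a *slot*.

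A *skeleton* $\pi$ selects one node from each class. The classes have fixed roles: they supply a center $o$, nodes $i_k$, and *hubs* $a_k$, for $k\in\mathbb Z_\ell$. The pair $L_k=(i_k,a_k)$ is the $k$th *leg*. Let $\Gamma=\Gamma(\pi)$ be the set of groups met by $\pi$. We write $\mathbb E_\pi$ for the uniform average over skeletons, and $\mathbb E_{\pi\ni L}$ for the average over those with leg $L$.

Given $\pi$ and a vector $\sigma$ assigning an element of $\mathbb Z_\ell$ to each slot, define a tree $T(\pi,\sigma)$. It contains the edges $oi_k$ and $i_ka_k$, and all other nodes are leaves, attached as follows:

- a node $(g,j,b)$ with $g\notin\Gamma$ is attached to the hub with index $b+\sigma_{(g,j)}$;
- the other nodes in the groups of $i_k$ and $a_k$ are attached to $a_{k+1}$;
- all remaining nodes are attached to $a_0$.

We abbreviate $f(T(\pi,\sigma))$ to $f(\pi,\sigma)$, and let $\bar f(\pi)$ be its average over $\sigma$.

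### 4.2. Finding and removing the sinks

Let $\xi=(\xi^0,\xi^1)$ consist of two independent uniform copies of $\sigma$. Choose an independent uniform bit $\tau_t$ for each slot, and put $\sigma_t=\xi_t^{\tau_t}$. Define

$$\delta_t(f,\pi,\xi)=\mathbb E[f(\pi,\sigma)\mid\xi,\tau_t=0]-\mathbb E[f(\pi,\sigma)\mid\xi,\tau_t=1],$$

$$\Delta_t(f,\pi)=\mathbb E_\xi|\delta_t(f,\pi,\xi)|.$$

For fixed $\xi$, apply (H2) to $f$ as a function of $\tau$. Its component on $\{t\}$ has squared norm $\delta_t^2/4$. Since $v^{1-1/h}\le e(v+e^{-h})$ for $0\le v\le1$, every $f\in\mathcal F$ satisfies

$$\mathbb E_\xi\Big(\sum_t\delta_t(f,\pi,\xi)^2\Big)^{1/2}\le8\sqrt h\,\big(\bar f(\pi)+\zeta\big). \tag{4.2}$$

For $y\in[0,1]^{\mathcal G}$, let $y(\pi)=\prod_{g\in\Gamma}y_g$. For a node set $B$, let $y_B(\pi)$ equal $y(\pi)$ if $\pi$ avoids $B$, and 0 otherwise. Put

$$M_y(f,B)=n_0^2\Big(\zeta+\mathbb E_\pi\big[y_B(\pi)\bar f(\pi)\big]\Big).$$

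The *sensitivity* of a leg $L$ to a slot $t$ is

$$\operatorname{sens}_y(L,t)=\max_{f\in\mathcal F,\ |B|\le q\Lambda}\ \mathbb E_{\pi\ni L}\min\Big\{n,\ \frac{y_B(\pi)\Delta_t(f,\pi)}{M_y(f,B)}\Big\}. \tag{4.3}$$

This is a continuous function of $y$. Informally, it is large when some term is concentrated on trees with leg $L$ and reacts to the placement of slot $t$, as a flow variable reacts to the placement of its sink.

**Proposition 4.** *For every $y$ and $k$, at most $h^{O(1)}D$ pairs $(L,t)$, with $L$ a possible $k$th leg, satisfy $\operatorname{sens}_y(L,t)\ge\theta/2$.*

**Proof.** Form a random node set $X$ by including each node independently with probability $\rho=1/(2q\Lambda)$. Let $\kappa(\pi)=\rho^{-(2\ell+1)}$ if $\pi\subseteq X$, and $\kappa(\pi)=0$ otherwise.

Fix a pair $\alpha=(L,t)$ as in the statement. Choose maximizers $f_\alpha$ and $B$ in (4.3), write $M_\alpha=M_y(f_\alpha,B)$, and let $G(\pi)$ be the minimum appearing there. Thus $0\le G\le n$ and $\bar G:=\mathbb E_{\pi\ni L}G\ge\theta/2$. In particular, $L$ avoids $B$.

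Condition on $L\subseteq X$ and $X\cap B=\emptyset$, an event of probability at least $\rho^2/2$. Define

$$Y=\rho^2\,\mathbb E_{\pi\ni L}[\kappa G],\qquad H=n_0^2\,\mathbb E_\pi\big[\kappa(\pi)y(\pi)(\bar f_\alpha(\pi)+\zeta)\big].$$

Under this conditioning, $\mathbb E_XY=\bar G$ and $\mathbb E_XH\le M_\alpha/\rho^2$. Moreover,

$$\mathbb E_XY^2=\mathbb E_{\pi,\pi'\ni L}\big[G(\pi)G(\pi')\rho^{-|(\pi\cap\pi')\setminus L|}\big].$$

The kernel in this expression is a product over the $2\ell-1$ remaining classes. On one class, its averaging operator has eigenvalue $1+\gamma$ on constants and $\gamma$ on their orthogonal complement, where $\gamma=(\rho^{-1}-1)/n_0\le h^{O(1)}/n$. Consequently,

$$\mathbb E_XY^2\le(1+\gamma)^{2\ell}\big(\bar G^2+\gamma n\bar G\big)\le h^{O(1)}\bar G^2.$$

By the Paley–Zygmund inequality, $Y\ge\theta/4$ with probability at least some $p=h^{-O(1)}$ that does not depend on $\alpha$. By Markov's inequality, $H\le2M_\alpha/(p\rho^2)$ with probability at least $1-p/2$.

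Say that $\alpha$ *survives* if both bounds hold. Its unconditional probability of surviving is at least $p\rho^2/4$. Fix an $X$ for which at least this fraction of the pairs survive.

For each surviving $\alpha=(L,t)$, define the linear functional

$$\phi_\alpha(f)=\mathbb E_{\pi\ni L}\,\mathbb E_\xi\big[\kappa(\pi)y(\pi)\operatorname{sign}\big(\delta_t(f_\alpha,\pi,\xi)\big)\,\delta_t(f,\pi,\xi)\big].$$

Then $\phi_\alpha(f_\alpha)\ge M_\alpha Y/\rho^2\ge M_\alpha\theta/(4\rho^2)$. Summing over the possible $k$th legs $L'$, the triangle inequality and (4.2) give

$$\Big(\sum_{\alpha'}\phi_{\alpha'}(f_\alpha)^2\Big)^{1/2}\le\sum_{L'}\mathbb E_{\pi\ni L'}\Big[\kappa y\,\mathbb E_\xi\Big(\sum_{t'}\delta_{t'}(f_\alpha,\pi,\xi)^2\Big)^{1/2}\Big]\le8\sqrt h\,H.$$

The square matrix with entries $\phi_{\alpha'}(f_\alpha)$ has rank at most $D$. After each row $\alpha$ is scaled to unit length, its diagonal entries are at least $\eta=p\theta/(64\sqrt h)$.

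The trace of a matrix of rank at most $D$ is at most $\sqrt D$ times its Frobenius norm. If $R$ pairs survive, this gives $R\eta\le\sqrt{DR}$, so $R\le D/\eta^2$. The total number of pairs is at most $4R/(p\rho^2)\le h^{O(1)}D$. □

Given $y$, call a group *active* if $y_g>0$. For a skeleton $\pi$ and an active group $g\notin\Gamma$, define its set of *allowed hubs* by

$$A^*_g=\{k:\operatorname{sens}_y(L_k,(g,j))<\theta\text{ for all }j\}.$$

For an inactive group put $A_g^*=\mathbb Z_\ell$. Call $\pi$ *good* if $y(\pi)>0$ and $|A^*_g|\ge\ell-h$ for all $g\notin\Gamma$. Write

$$\mathbb E^*[\,\cdot\,]=\mathbb E_\pi\big[y(\pi)\,\mathbf 1[\pi\text{ is good}]\,\cdot\,\big].$$

**Proposition 5.** *There is a vector $y$ for which $\mathbb E^*[1]\ge1-\mathrm{negl}$.*

**Proof.** Let $\varphi(v)=\min\{1,\max\{0,2v/\theta-1\}\}$ and

$$p_g(y)=\sum_k\sum_j\mathbb E_\pi\,\varphi\big(\operatorname{sens}_y(L_k,(g,j))\big).$$

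Proposition 4 gives $\sum_gp_g(y)\le h^{O(1)}D/n^2$ for every $y$. By Brouwer's theorem, there is a $y$ satisfying

$$y_g=\max\{0,1-p_g(y)\}\qquad\forall g\in\mathcal G.$$

For this $y$ we have $\mathbb E_\pi y(\pi)\ge1-N^{-1}\sum_gp_g(y)\ge1-\mathrm{negl}$.

Fix an active group $g$, so that $p_g(y)<1$. Under the uniform distribution on skeletons, the events "$\operatorname{sens}_y(L_k,(g,j))\ge\theta$ for some $j$" are independent for different $k$. Their probabilities sum to less than 1, so the probability that at least $h$ of them occur is at most $1/h!$. A union bound over the groups costs at most $n/h!$, which is negligible. □

Fix this $y$ from now on. If no group is active, then $1\le\mathrm{negl}$ and we are done. We therefore assume that some group is active.

### 4.3. Regular families of node sets

Let $\mu$ be the uniform measure on vectors $z\in\Omega^{\mathcal G}$, and write $z_g=(j_g,b_g)$. Each $z$ defines a node set

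$$S(z)=\{(g,j_g,b_g):g\text{ is active}\}.$$

An *experiment* $(\pi,w,A)$ consists of a skeleton, a vector $w\in\Omega^\Gamma$, and nonempty sets $A_g\subseteq\mathbb Z_\ell$ for $g\notin\Gamma$. It draws $z$ uniformly subject to $z_\Gamma=w$. It then draws $\sigma$ uniformly subject to

$$b_g+\sigma_{(g,j_g)}\in A_g \tag{4.4}$$

for all $g\notin\Gamma$. Thus the node selected in group $g$ is attached to a hub with index in $A_g$.

Call $P\subseteq\Omega^{\mathcal G}$ *regular with fixed set* $F\subseteq\mathcal G$ if the following hold:

- $z_F$ is constant on $P$, and $|F|\le6h$;
- $q^{|F|}\mu(P)\ge e^{-4h}$;
- for $z$ uniform on $P$, we have $\Pr[z_I=v]\le(2/q)^{|I|}$ whenever $I\cap F=\emptyset$ and $v\in\Omega^I$.

For such a $P$ and a function $f$ of $\sigma$, let $f^A$ be the uniform average of $f$ subject to (4.4) for $g\in F\setminus\Gamma$ only, using the values of $z_F$ on $P$. The next result says that the remaining conditions of an experiment usually have little effect.

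**Proposition 6.** *Let $P$ be regular with fixed set $F$. There are a set of groups $J\supseteq F$ with $|J|\le\Lambda$, and a family of exceptional sets containing $\Gamma(\pi)$ with probability at most $n^{-4}$ for uniform $\pi$, with the following property.*

*Suppose that $\Gamma$ is not exceptional, $\Gamma\cap J\subseteq F$, and $w$ agrees with $P$ on $\Gamma\cap F$. Then, in any experiment $(\pi,w,A)$, every function $0\le f(\sigma)\le n$ satisfies*

$$\left|\frac{\mathbb E[\mathbf 1_P(z)f(\sigma)]}{q^{|\Gamma\cap F|}\mu(P)}-f^A\right|\le\varepsilon f^A+\zeta. \tag{4.5}$$

**Proof.** For disjoint sets $R,I\subseteq\mathcal G\setminus F$, put

$$W(R,I)=\sum_{\psi,\chi,v}\Big|\mathbb E_{z\in P}\big[\psi(z_R)\chi(b_I)\mathbf 1[j_I=v]\big]\Big|^2. \tag{4.6}$$

Here $v$ ranges over $\mathbb Z_s^I$, while $\psi$ and $\chi$ range over the characters of $\Omega^R$ and $\mathbb Z_\ell^I$ that are nontrivial in every coordinate. Lemma A.1 in Appendix A shows that

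$$\sum_{R,I}(2hq)^{-|R|}\Big(\frac{s}{4h\ell}\Big)^{|I|}W(R,I)\le e^8. \tag{4.7}$$

Let $U(R)=q^{|R|}\sum_I(h\ell)^{|I|}W(R,I)$. By (4.7), $\sum_R(2hq^2)^{-|R|}U(R)\le e^8$. Call a nonempty $R$ *heavy* if $U(R)>h^{-10|R|}$. The number of heavy sets of size $r$ is at most $e^8(2h^{37})^r\le h^{38r}$.

Let $J$ be the union of $F$ and the heavy sets of size at most 4. Then $|J|\le\Lambda$. Call $\Gamma$ *exceptional* if it contains a larger heavy set. This has probability at most $\sum_{r\ge5}(h^{38}/N)^r\le n^{-4}$. Under the hypotheses of the proposition, $\Gamma$ contains no heavy set.

Put $\nu_g=(\ell/|A_g|)\mathbf 1_{A_g}$. Relative to uniform $(z,\sigma)$, the experiment has density

$$\prod_{g\in\Gamma}q\mathbf 1[z_g=w_g]\ \prod_{g\notin\Gamma}\nu_g\big(b_g+\sigma_{(g,j_g)}\big).$$

The quotient in (4.5) therefore equals $\mathbb E_\sigma[f\Phi Z]$, where $\Phi$ is the product of the factors with $g\in F\setminus\Gamma$ and

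$$Z(\sigma)=\mathbb E_{z\in P}\Big[\prod_{g\in\Gamma\setminus F}q\mathbf 1[z_g=w_g]\prod_{g\notin\Gamma\cup F}\nu_g\big(b_g+\sigma_{(g,j_g)}\big)\Big].$$

Expand each factor of $Z$ in characters. Its constant coefficient is 1, and its other coefficients have modulus at most 1. Write $Z=\sum_{R\subseteq\Gamma\setminus F}Z_R$, where $R$ records the groups of $\Gamma\setminus F$ in which a nontrivial character is chosen.

The function $Z_R$ is a combination of the distinct characters $\prod_{g\in I}\chi_g(\sigma_{(g,v_g)})$. Cauchy–Schwarz in the sum over $\psi$, followed by (H1), gives $\|Z_R\|_h^2\le U(R)$. For $R=\emptyset$, the same calculation and (4.7) give

$$\|Z_\emptyset-1\|_h^2\le\sum_{I\ne\emptyset}(h\ell)^{|I|}W(\emptyset,I)\le\frac{4h^2\ell^2}{s}e^8=O(h^{-5}).$$

Since $\Gamma$ contains no heavy set,

$$\|Z-1\|_h\le O(h^{-5/2})+(1+h^{-5})^{2\ell+1}-1\le\varepsilon/3.$$

The functions $Z$ and $\Phi$ depend on disjoint coordinates. Also $\mathbb E\Phi=1$ and $\mathbb E[f\Phi]=f^A$. Using $|Z-1|\le\varepsilon+\varepsilon^{1-h}|Z-1|^h$, we obtain

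$$\big|\mathbb E[f\Phi Z]-f^A\big|\le\varepsilon f^A+n\varepsilon3^{-h}\le\varepsilon f^A+\zeta.\qquad\square$$

### 4.4. Dividing the terms into cells

To *split* a set $Q\subseteq\Omega^{\mathcal G}$, given a set of groups $F_0$ and a threshold, choose $F\supseteq F_0$ and $v\in\Omega^F$ maximizing the *score*

$$(q/2)^{|F|}\,\mu\big(Q\cap\{z_F=v\}\big).$$

Remove the *cell* $P=Q\cap\{z_F=v\}$ from $Q$, and record $F(P)=F$. Repeat this step as long as $\mu(Q)$ is at least the threshold.

We construct cells of depths 0, 1 and 2.

- For each $f\in\mathcal F$, split $\{z:f\in\mathcal F(S(z))\}$ with $F_0=\emptyset$ and threshold $e^{-h}$. The resulting cells have depth 0. Give them the labels $f_P=f$ and $K(P)=\emptyset$.
- For a cell $P$ of depth at most 1, let $J(P)$ be the set supplied by Proposition 6. For each $g\in J(P)\setminus K(P)$, split a fresh copy of $P$ with $F_0=F(P)\cup\{g\}$ and threshold $e^{-h}\mu(P)$. The resulting *$g$-children* have labels $f_P$ and $K(P)\cup\{g\}$.

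To justify the use of Proposition 6, we check that every cell is regular. A cell of depth 0 has score at least $e^{-h}$. A child has at least $e^{-h}/2$ times the score of its parent, as the choice $F=F_0$ shows. Hence every score is at least $e^{-4h}$.

A score is at most $2^{-|F|}$ and at most $q^{|F|}\mu(P)$, which gives the first two conditions of regularity. Maximality of the score gives the third. Thus $J(P)$ is defined for all cells, and $K(P)\subseteq F(P)\subseteq J(P)$.

For each $f$, a point $z$ lies in at most $\Lambda^i$ cells of depth $i$ labeled $f$. By (4.1),

$$\sum_P\mu(P)\le6hD\Lambda^2. \tag{4.8}$$

Given $\pi$, form a family $\mathcal C(\pi)$ by starting with all cells of depth 0 and treating each current cell as follows.

1. If $\Gamma\cap J(P)=K(P)$, keep $P$, unless $\Gamma$ is exceptional for $P$, in which case discard it.
2. Otherwise, if $P$ has depth at most 1, replace it by its $g$-children, where $g$ is the first group of $(\Gamma\cap J(P))\setminus K(P)$ in a fixed order.
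3. Otherwise discard $P$.

Throughout this procedure $K(P)\subseteq\Gamma$. The family $\mathcal C(\pi)$ depends only on $\Gamma$, and its cells with the same label $f$ are disjoint. Say that $z$ is *covered* if, for every $f\in\mathcal F(S(z))$, it lies in a cell of $\mathcal C(\pi)$ labeled $f$.

**Proposition 7.** *If $z$ and $\Gamma$ are independent and uniform, the probability that $z$ is not covered is negligible.*

**Proof.** The remainders of all splittings have total measure at most $2hme^{-h}+\Lambda e^{-h}\sum_P\mu(P)$. Exceptional sets account for probability at most $n^{-4}\sum_P\mu(P)$. Both quantities are negligible by (4.8).

If $z$ is lost in step 3, then $\Gamma$ contains a triple $K(P)\cup\{g\}$, where $P\ni z$ has depth 2 and $g\in J(P)\setminus K(P)$. For fixed $z$ there are at most $2hD\Lambda^3$ such triples. Each lies in $\Gamma$ with probability at most $N^{-3}$, so this contribution is also negligible. □

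### 4.5. Counting the slack

**Proof of Proposition 3.** For a skeleton node $(g,j,b)$, we put the node *in* by setting $w_g=(j,b)$, and *out* by setting $w_g=(j+1,b)$. If $y(\pi)>0$, this determines whether the node belongs to $S(z)$.

Let $\pi$ be good. Put $A_g^k=A_g^*\setminus\{k\}$ for active groups, and $A_g^k=\mathbb Z_\ell$ for inactive groups. Consider the following experiments, in which all skeleton nodes not listed are in.

| Experiment | Nodes that are out | Allowed hubs | Slack |
|---|---|---|---|
| $*$ | $o$ and every $i_k$ | $A^*$ | $\ell-1$ |
| $k$ | $i_k$ | $A^k$ | $1$ |
| $k'$ | none | $A^k$ | $0$ |
| $k''$ | $i_k$ and $a_k$ | $A^k$ | $0$ |

The last column gives $\operatorname{sl}(S(z),T(\pi,\sigma))$ for every outcome. In the first three experiments every selected leaf is attached to a selected hub. This is also true in the fourth, since no selected leaf is attached to $a_k$.

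The *mass* of a cell in an experiment is $\mathbb E[\mathbf 1_P(z)f_P(\pi,\sigma)]$. Denote the masses in experiments $*$ and $k$ by $m_*(P)$ and $m_k(P)$. From (4.1),

$$\sum_{P\in\mathcal C(\pi)}m_*(P)\le\ell-1. \tag{4.9}$$

If $\pi$ is uniform and $w$ is as in experiment $k$, then $z$ and $\Gamma$ are independent and uniform. Propositions 5 and 7, together with (4.1), therefore give

$$\mathbb E^*\sum_{P\in\mathcal C(\pi)}m_k(P)\ge1-\mathrm{negl}. \tag{4.10}$$

*Step 1: the slack in experiment $k$ belongs to leg $k$.*

Let $\mathcal C_k(\pi)$ consist of those $P\in\mathcal C(\pi)$ for which $K(P)$ is the pair of groups of $i_k$ and $a_k$, and on which $i_k$ is out and $a_k$ is in. These families are disjoint for different $k$.

Suppose that $P\in\mathcal C(\pi)\setminus\mathcal C_k(\pi)$ and $m_k(P)>0$. Then experiment $k$ agrees with $P$ on $\Gamma\cap F(P)=K(P)$. Since $|K(P)|\le2$, the set $K(P)$ omits the group of $i_k$ or that of $a_k$. Hence experiment $k'$ or $k''$ also agrees with $P$ on $K(P)$.

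The mass of $P$ in that experiment is zero by (4.1), so (4.5) gives $(1-\varepsilon)f_P^{A^k}\le\zeta$. A second use of (4.5) gives $m_k(P)\le3q^2\mu(P)\zeta$. By (4.8), these masses have negligible sum. Thus (4.10) becomes

$$\mathbb E^*\sum_{P\in\mathcal C_k(\pi)}m_k(P)\ge1-\mathrm{negl}. \tag{4.11}$$

*Step 2: comparison with experiment $*$.*

Let $P\in\mathcal C_k(\pi)$. Its fixed values on $K(P)$ determine the leg $L_k$, which we denote by $L(P)$. Let $\mathcal T(P)$ be the set of slots $(g,j_g)$ fixed by $P$, with $g\in F(P)$, for which $\operatorname{sens}_y(L(P),(g,j_g))<\theta$. This set has at most $6h$ elements and does not depend on $\pi$.

The averages $f_P^{A^k}$ and $f_P^{A^*}$ are taken over product distributions of $\sigma$. By the definition of $A^*$, these distributions differ only in slots of $\mathcal T(P)$.

Change one such slot $t$ at a time. The resulting difference is the mean of $\delta_t(f_P,\pi,\xi)$ when $\xi_t^0$ and $\xi_t^1$ have the old and new laws, and both copies of every other coordinate have its current law. At most $12h$ coordinates of $\xi$ are then nonuniform, and each is uniform on at least $\ell-h-1$ values. The density of $\xi$ is thus at most $(1-(h+1)/\ell)^{-12h}=O(1)$. Consequently,

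$$\big|f_P^{A^k}-f_P^{A^*}\big|\le O(1)\sum_{t\in\mathcal T(P)}\Delta_t(f_P,\pi).$$

Both experiments agree with $P$ on $K(P)$. Applying (4.5) to each gives

$$m_k(P)\le(1+3\varepsilon)\,m_*(P)+O\big(q^2\mu(P)\big)\Big(\zeta+\sum_{t\in\mathcal T(P)}\min\{1,\Delta_t(f_P,\pi)\}\Big). \tag{4.12}$$

To justify the truncation at 1, note that the slack in experiment $k$ is 1. Hence $m_k(P)\le\Pr[z\in P]\le2q^2\mu(P)$, by (4.5) with $f=1$. So (4.12) also holds when some $\Delta_t$ exceeds 1.

*Step 3: the total error is small.*

Let $\mathcal P$ be the set of cells that belong to $\mathcal C_k(\pi)$ for some $k$ and some good $\pi$. For $P\in\mathcal P$, let $B(P)$ consist of all nodes in the groups of $J(P)$ except the two nodes of $L(P)$. Then $|B(P)|\le q\Lambda$. Put $M_P=M_y(f_P,B(P))$.

If $P\in\mathcal C_k(\pi)$, then $\pi$ contains $L(P)$ and avoids $B(P)$. Also, for $v\ge0$ and $M>0$,

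$$\min\{1,v\}\le(M+1/n)\min\{n,v/M\}.$$

By (4.3), each $t\in\mathcal T(P)$ therefore satisfies

$$\mathbb E^*\big[\mathbf 1[P\in\mathcal C_k(\pi)]\min\{1,\Delta_t(f_P,\pi)\}\big]\le\theta\,\frac{M_P+1/n}{n_0^2}. \tag{4.13}$$

We claim that

$$\sum_{P\in\mathcal P}\mu(P)\,\frac{M_P}{n_0^2}\le2\ell\Lambda^2+\mathrm{negl}. \tag{4.14}$$

Take any $\pi$ with $y(\pi)>0$. Use the vector $w$ of experiment $*$, but allow all hubs for every group. The slack is still $\ell-1$. Each $z$ lies in at most $\Lambda^2$ cells of $\mathcal P$ with a given label $f$, so the masses of all cells of $\mathcal P$ sum to at most $\ell\Lambda^2$.

Suppose that $\pi$ avoids $B(P)$. Any skeleton node in a group of $J(P)$ is then a node of $L(P)$. Thus $\Gamma\cap J(P)\subseteq K(P)$, and $w$ agrees with $P$ there. Unless $\Gamma$ is exceptional for $P$, (4.5) shows that $\mu(P)\bar f_P(\pi)$ is at most twice the mass of $P$ plus $2\mu(P)\zeta$.

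Multiply by $y_{B(P)}(\pi)$, average over $\pi$ and sum over $P$. Exceptional sets contribute at most $n\cdot n^{-4}\sum_P\mu(P)$. This and all terms involving $\zeta$ are negligible by (4.8), which proves (4.14).

Each cell of $\mathcal P$ is associated with only one index $k$. By (4.8), (4.13) and (4.14), the error terms in (4.12), summed over $k$ and $P$ and averaged with $\mathbb E^*$, total at most

$$O\big(q^2h\,\theta\,\ell\Lambda^2\big)+\mathrm{negl}=O(1/h)+\mathrm{negl}.$$

*Step 4: conclusion.*

Sum (4.11) over the $\ell$ legs and apply (4.12). The families $\mathcal C_k(\pi)$ are disjoint, so (4.9) gives

$$\ell\le(1+3\varepsilon)(\ell-1)+O(1/h)+\mathrm{negl}\le\ell-\tfrac34+O(1/h)+\mathrm{negl}.$$

For large $n$ this yields $1/2\le\mathrm{negl}$. Hence $D\ge n^3/h^{O(1)}$, as required. □

## 5. Conclusions

For spanning trees, arborescences and tree-valid ATSP formulations, the nearly cubic number of variables in multicommodity flow models is the price of implying all CLIQUE constraints. With $2^{n^{o(1)}}$ inequalities, $n^{3-o(1)}$ variables are necessary, whatever they represent. In these settings, no reinterpretation of the MTZ variables and no two-index replacement for them gives a compact model of CLIQUE strength. For position variables, almost every CLIQUE constraint must be listed individually, even when the inequalities need only be valid for tours.

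Two questions remain. The first is whether Theorem 2 holds without tree-validity. Our proof uses nodes of high degree and does not apply to systems that are valid only for tours. The second is whether the bound $O(n^3/\log m)$ of Proposition 2 has the correct power of the logarithm.

## Appendix A. Lemma to Proposition 6

**Lemma A.1.** *If $P$ is regular with fixed set $F$, then the quantities (4.6) satisfy (4.7).*

**Proof.** Let $\mathcal G'=\mathcal G\setminus F$, and let $z$ be uniform on $P$. The density of $z_{\mathcal G'}$ relative to the uniform measure is at most $e^{4h}$.

Fix $X\subseteq\mathcal G'$, and let $p(j_X)$ be the density of $j_X$. Conditional on $j_X$, the vector $(z_{\mathcal G'\setminus X},b_X)$ has density at most $e^{4h}/p(j_X)$. For $R\subseteq\mathcal G'\setminus X$ and $I\subseteq X$, put

$$\beta_{\psi,\chi}(j_X)=\mathbb E[\psi(z_R)\chi(b_I)\mid j_X].$$

Up to conjugation, these are Fourier coefficients of the conditional density. By (H2),

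$$\sum_{R,I}(hq)^{-|R|}(h\ell)^{-|I|}\sum_{\psi,\chi}|\beta_{\psi,\chi}(j_X)|^2\le e^8\,p(j_X)^{-2/h}. \tag{A.1}$$

The expectation of $p(j_X)^{-2/h}$ equals the uniform average of $p^{1-2/h}$, which is at most 1 by concavity.

Regularity gives $\Pr[j_I=v]\le(2/s)^{|I|}$. Hence, by Cauchy–Schwarz,

$$\sum_v\Big|\mathbb E\big[\mathbf 1[j_I=v]\,\beta_{\psi,\chi}(j_X)\big]\Big|^2\le(2/s)^{|I|}\,\mathbb E|\beta_{\psi,\chi}(j_X)|^2.$$

Summing the left side over $\psi$ and $\chi$ gives $W(R,I)$. Taking expectations in (A.1) therefore yields

$$\sum_{R\subseteq\mathcal G'\setminus X,\ I\subseteq X}(hq)^{-|R|}\Big(\frac{s}{2h\ell}\Big)^{|I|}W(R,I)\le e^8.$$

Finally, average over a uniformly random subset $X$ of $\mathcal G'$. A given disjoint pair $(R,I)$ appears with probability $2^{-|R|-|I|}$, and (4.7) follows. □
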